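# Gradient Descent Finds Global Minima of Deep Convolutional Networks in Polynomial Time, Unless They Are Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual connections are credited with making deep networks trainable. We prove that in convolutional networks they can turn polynomial training time into super-exponential training time. For the convolutional ResNet of Du et al. (2019), we give four well-separated images of $p$ pixels on which gradient descent with stable steps needs time $p^{\Omega(p)}$. This holds at every depth and at every width up to $p^{\Omega(p)}$, and the order of the exponent is tight. In contrast, a plain convolutional network of polynomial size fits every separated dataset in polynomial time. The lower bound does not linearize the network. It uses the norm of the output layer to limit the distance that all the weights can travel.

## 1 Introduction

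Two beliefs shape the theory of deep network optimization. One is that gradient descent quickly fits any non-degenerate dataset once the network is large enough. The other is that skip connections (He et al., 2016) keep this true as networks get deeper.

Du et al. (2019) gave theorems supporting both. They proved linear convergence to zero loss, with a width requirement that is exponential in the depth $H$ for plain fully-connected networks and polynomial in $H$ for ResNets and convolutional ResNets. Their bounds also depend on the least eigenvalue $\lambda_0$ of a Gram matrix, which they do not estimate in the convolutional case.

That case is the one in which depth is needed to fit the data. One wide fully-connected layer can interpolate any non-degenerate dataset. A network with small filters and a linear output layer must be deep before it can compare distant pixels. We therefore ask whether gradient descent trains deep convolutional networks in polynomial time on all separated datasets, and whether skip connections help. We study networks with $m$ channels and train all layers from Gaussian initialization.

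- As a warm-up, we show that the convolutional ResNet is essentially a sum of functions of small windows throughout a large ball around its initialization.
- Our main result is that gradient descent on this ResNet makes no progress for time $r^{\Omega(r)}$ when the labels are uncorrelated with all windows of radius $r$. It holds down to a single channel. It gives a tight $p^{\Omega(p)}$ bound on four images, and a super-polynomial bound for some labeling of every set of at least $p^2$ binary images.
- We prove an exponential lower bound for wide ResNets with the larger branch scale $1/\sqrt H$.
- Finally, we prove that a network without skip connections fits every separated dataset, with width, depth and number of iterations all polynomial. No unestimated eigenvalue appears in this result.

There is no conflict with the convolutional theorem of Du et al., which is conditional on $\lambda_0$. Our results show that no estimate of $\lambda_0$, and no other analysis of stable gradient descent, can turn it into a polynomial guarantee for all separated data.

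### 1.1 Organization

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 explains the ideas. Sections 5, 6 and 7 state the warm-up, the lower bounds and the convergence theorem. Section 8 concludes. The proofs are in the appendix.

## 2 Related Works

The closest works are Du et al. (2019) and Allen-Zhu et al. (2019). The latter give polynomial bounds for ReLU networks with and without skip connections, and dispute the exponential advantage of ResNets. Their convolutional model ends in a fully-connected hidden layer, which mixes all positions at once. Later papers reduce the size needed by fully-connected networks (Nguyen, 2021; Bombari et al., 2022), treat ResNets with small initial loss (Cont et al., 2022), or prove convergence to approximately stationary points for general architectures (Wang, 2026). To our knowledge, no earlier work shows that skip connections slow training super-polynomially, or gives a polynomial guarantee on all separated datasets when every hidden layer is a small convolution.

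The locality of convolutional networks is familiar. Luo et al. (2016) study effective receptive fields, and Veit et al. (2016) observe that short paths dominate in ResNets. Brendel and Bethge (2019) find that image classifiers resemble bags of local features, and Kim et al. (2018) report difficulties with same–different tasks. For fixed weights, our locality estimate is a bound of the type of Lieb and Robinson (1972). Similar bounds are known for message passing (Di Giovanni et al., 2023). The new point is that training cannot undo this locality for a super-exponential time.

Shalev-Shwartz et al. (2017) derive failures of gradient methods from large families of orthogonal targets, and Shamir (2019) proves an exponential lower bound for deep linear networks of width one. Our example has one target and four data points, and widening does not remove the difficulty.

We borrow several tools. The evolution of a layer's squared norm was used by Du et al. (2018) to show that layers stay balanced. The averaging of covariances across pixels appears in Xiao et al. (2018). Our bounds on products of random matrices adapt the block and sparsity arguments of Allen-Zhu et al. (2019). Like Nguyen (2021), we lower bound only the Gram matrix of the last hidden layer.

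## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The $l$-th column $z_l$ of a matrix $z$ with $p$ columns is called a pixel. Logarithms are natural unless marked. The constants $C,c>0$ may change from line to line. They depend only on the activation, the number $d$ of input channels and the constant $c_{res}$ below.

### 3.2 Activation Function

The main lower bound needs only the smoothness assumption of Du et al. It covers softplus, sigmoid and tanh.

**Condition 3.1.** The function $\sigma$ is differentiable and not identically zero. The value $|\sigma(0)|$ and the Lipschitz constants of $\sigma$ and $\sigma'$ are at most $c_0$.

The convergence results use a stronger assumption.

**Condition 3.2.** Condition 3.1 holds, $\sigma(0)=0$, and $e^{-c_0|t|}\le\sigma'(t)\le1$. On each closed half-line, $\sigma$ has bounded continuous derivatives of orders two to four, and $\sigma''(0+)\ne\sigma''(0-)$.

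Examples are softsign, $t/(1+|t|)$, and ELU, which equals $t$ for $t\ge0$ and $e^t-1$ for $t<0$.

### 3.3 Problem Setup

An image is a matrix $x\in\mathbb R^{d\times p}$ with $\|x\|\le1$ and $p\ge3$. We have $n\ge2$ images $x_i$ with labels $|y_i|\le1$. The loss is
$$L(\theta)=\tfrac12\|u(\theta)-y\|_n^2,\qquad u_i(\theta)=f(\theta,x_i).$$
This is the loss of Du et al. divided by $n$.

Let $\phi(z)$ be the matrix whose $l$-th column is the patch $(z_{l-1};z_l;z_{l+1})$, where $z_0=z_{p+1}=0$. Then $\|\phi(z)\|\le\sqrt3\|z\|$. The parameters $\theta$ are $W^{(1)}\in\mathbb R^{m\times3d}$, $W^{(2)},\dots,W^{(H)}\in\mathbb R^{m\times 3m}$ and $a\in\mathbb R^{m\times p}$. Put $x^{(0)}=x$ and $g^{(h)}=W^{(h)}\phi(x^{(h-1)})$. Both architectures output $f(\theta,x)=\langle a,x^{(H)}\rangle$.

- **Convolutional ResNet.** With $c_\sigma=1/\mathbb E_{X\sim N(0,1)}\sigma(X)^2$,
$$x^{(1)}=\sqrt{\frac{c_\sigma}{m}}\,\sigma(g^{(1)}),\qquad x^{(h)}=x^{(h-1)}+\frac{\alpha}{\sqrt m}\,\sigma(g^{(h)})\quad(2\le h\le H).$$
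The choice $\alpha=c_{res}/H$, with $0<c_{res}<1$, is the network of Du et al. Branch scales of order $1/H$ are also central in recent work on the large-depth limit (Chizat, 2025). The other common choice is $1/\sqrt H$ (Hayou et al., 2021).

- **Plain convolutional network.** With the usual fan-in scaling,
$$x^{(h)}=\frac1{\sqrt{3m}}\,\sigma(g^{(h)})\quad(1\le h\le H).$$

All entries of $\theta(0)$ are independent $N(0,1)$. Gradient descent sets $\theta(k+1)=\theta(k)-\eta_k\nabla L(\theta(k))$. The *training time* is $t_k=\sum_{j<k}\eta_j$. When the step sizes are at most one, a lower bound on time is also a lower bound on iterations.

A step of size $\eta$ from $\theta$ is *stable* if
$$L(\theta-s\nabla L(\theta))\le L(\theta)-\tfrac s2\|\nabla L(\theta)\|^2\qquad\text{for all }0\le s\le\eta .$$
This holds whenever the curvature along the step is at most $1/\eta$. A *stable run* consists of stable steps, whose sizes may be chosen adaptively.

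**Definition 3.1.** A function of an image is *$r$-local* if it equals $\sum_{l=1}^p F_l(x)$, where $F_l$ depends only on the pixels within distance $r$ of $l$. The labels are *$r$-nonlocal* if $\sum_iy_iF(x_i)=0$ for every $r$-local $F$.

**Definition 3.2.** The images are *$\Delta$-separated* if for each $i\ne i'$ there is a pixel $l$ at which the $2\times2$ Gram matrix of $x_{i,l}$ and $x_{i',l}$ has least eigenvalue at least $\Delta$.

Each pair needs to differ at only one pixel. If images are at pairwise distance at least $\zeta$, then appending a constant channel $1/\sqrt p$ and dividing by $\sqrt2$ makes them $\zeta^2/(8p^2)$-separated. Indeed, at some pixel the Gram matrix has determinant at least $\zeta^2/(4p^2)$ and trace at most $2$.

**The same–different dataset.** Take $d=2$. The first and last pixels each equal $e_1/\sqrt2$ or $e_2/\sqrt2$, and all other pixels are zero. The label is $+1$ if the two ends agree and $-1$ otherwise. These four unit-norm images are $\frac12$-separated. Their labels are $(\lfloor p/2\rfloor-1)$-nonlocal, since every window of that radius misses one end.

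## 4 Technique Overview

**How far information travels.** A skip connection leaves a pixel where it is. To move $r$ pixels, a signal must take $r$ residual branches. At scale $1/H$, such paths have total weight about $\binom Hr(C/H)^r\le C^r/r!$, whatever the depth. In a plain network, the variance of a signal spreads like a random walk. After about $p^2$ layers, each pixel has an inverse polynomial influence on the middle of the image.

**Why training does not repair the ResNet.** Larger weights would carry signals farther. The usual energy inequality lets the weights move a distance of order $\sqrt t$ in time $t$, so it gives only a polynomial lower bound. For narrow networks, kernel arguments are unavailable.

We use the output layer instead. While the network is nearly local and the labels are nonlocal, $\langle y,u\rangle_n\approx0$. Under gradient flow,
$$\frac{d}{dt}\|a\|^2=-2\langle u-y,u\rangle_n\approx-4\left(L-\tfrac12\|y\|_n^2\right).$$
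Since $\|a\|^2$ is nonnegative, the excess loss $L-\frac12\|y\|_n^2$ has a bounded time integral. This forces all the weights to stay within about $\|a(0)\|\sqrt{\log t}$ of their starting point. Throughout that ball the network is still nearly local, which closes the argument.

**Why the plain network succeeds.** We follow the least eigenvalue of the Gram matrix of two images at each pixel. It dominates a random walk, up to a contraction of $1-O(1/h)$ at layer $h$. Hence all pairs become separated at one common pixel. A Fourier argument turns this into a polynomial lower bound for the full Gram matrix. We then show that training barely moves the features.

## 5 Warm Up: Locality of the Convolutional ResNet

**Theorem 5.1 (Locality near Initialization).** Consider the ResNet with $\alpha=c_{res}/H$ and $H\ge p/4$, under Condition 3.1. Let $r\ge C$ and $mpH\le r^{r/16}$. With probability at least $1-3e^{-mp/2}$, the following holds for every $\theta$ with $\|\theta-\theta(0)\|\le\sqrt{mHr}$. There is an $r$-local function $F$ such that
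$$|f(\theta,x)-F(x)|\le r^{-r/8}\qquad\text{for all images }x.$$

For a network of size polynomial in $p$, one can take $r=O(\log p/\log\log p)$. The analysis of Du et al. keeps each layer within $O(\sqrt m)$ of its initialization, so the global minima it finds lie in this ball.

This has a consequence for test loss. Suppose the test label satisfies $|y|\le1$ and has conditional mean zero given any window of radius $r$. Then every network in the ball has test loss at least $\frac12\mathbb Ey^2-r^{-r/8}$. It does essentially no better than predicting zero, even if its training loss vanishes.

## 6 Lower Bounds of GD for Convolutional ResNet

Our main theorem assumes neither that the network is wide nor that the weights stay close to initialization.

**Theorem 6.1 (Training Time of the Convolutional ResNet).** Consider the ResNet with $\alpha=c_{res}/H$ and $H\ge p/4$, under Condition 3.1. Suppose the labels are $r$-nonlocal with $C\le r\le p$. Put $T=r^{r/8}$, and let $m\ge1$ satisfy $mp\le\sqrt T$. With probability at least $1-3e^{-mp/2}$, every stable run satisfies
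$$L(\theta(k))\ge\tfrac12\|y\|_n^2-\frac1T\qquad\text{whenever }t_k\le T.$$
If $H\ge p^2/\log p$, the same conclusion holds for every run with step sizes at most $(mpH)^{-C}$, without assuming stability.

The value $\frac12\|y\|_n^2$ is the loss of the zero predictor. We give two applications. Call an image *binary* if each pixel is $e_1/\sqrt p$ or $e_2/\sqrt p$. Distinct binary images are $\frac1p$-separated.

**Corollary 6.2.** Let $\alpha=c_{res}/H$, assume Condition 3.1, and let $p\ge C$. Each bound below holds for all stable runs, with probability at least $1-3e^{-mp/2}$.

1. On the same–different dataset, at every depth and every width $m\le p^{cp}$, the loss stays at least $\frac12-p^{-cp}$ until time $p^{cp}$.
2. Every set of $n\ge p^2$ distinct binary images has a labeling for which the loss stays at least $\frac15$ until time $n^{c\log\log n}$, for every $H\ge p/4$ and $m\le n^{c\log\log n}$.

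One might suspect that the scale $1/H$ is simply too small. For wide networks, the obstruction persists up to the scale $1/\sqrt H$. We take $\sigma$ odd so that the branches are centered, as this scale requires.

**Theorem 6.3 (Larger Branch Scales).** Assume Condition 3.1, with $\sigma$ odd and $0\le\sigma'\le1$. Let $0<\alpha\le1/\sqrt H$, $0<\delta<1$ and $(pH/\delta)^C\le m\le e^{cp}$. On the same–different dataset, with probability at least $1-\delta$, every stable run satisfies
$$L(\theta(k))\ge\tfrac12-e^{-cp}\qquad\text{whenever }t_k\le e^{cp}.$$
The same holds for every run with step sizes at most $m^{-C}$.

The next result shows that the difficulty lies in optimization, and that the exponent in Corollary 6.2(1) has the right order.

**Proposition 6.4.** Let $\alpha=c_{res}/H$ and assume Condition 3.2.

1. If $m\ge12$ and $H\ge p$, some parameters of the ResNet have zero loss on the same–different dataset.
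2. Let $H=p$, let the images be $\Delta$-separated, and put $N=np^p/(\Delta\delta)$, where $0<\delta<1$. If $m\ge N^C$ and $\eta_k=\eta\le m^{-C}$, then with probability at least $1-\delta$ the run is stable and $L(\theta(k))\le(1-\eta N^{-C})^kL(\theta(0))$ for all $k$.

Thus the least product of width and stable training time needed to fit the four images to constant accuracy is $p^{\Theta(p)}$.

## 7 Convergence Result of GD for Plain Convolutional Networks

We now remove the skip connections.

**Theorem 7.1 (Polynomial-Time Training of Plain Convolutional Networks).** Assume Condition 3.2 and $p^2/\log p\le H\le p^2$. Let the images be $\Delta$-separated, with arbitrary labels in $[-1,1]$. Put $N=np/(\Delta\delta)$, where $0<\delta<1$. If $m\ge N^C$ and $\eta_k=\eta\le m^{-C}$, then with probability at least $1-\delta$ the run is stable and
$$L(\theta(k))\le\left(1-\eta N^{-C}\right)^kL(\theta(0))\qquad\text{for all }k.$$

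With $m=\lceil N^C\rceil$ and $\eta=m^{-C}$, the loss falls by a factor $\epsilon$ in $\mathrm{poly}(n,p,1/\Delta,1/\delta)\log(1/\epsilon)$ iterations.

The two architectures can now be compared directly. Take the same–different dataset, the softsign activation and depth $p^2$. Use a common polynomial width and a common inverse polynomial step size that satisfy the theorems above. The plain network fits the data in $p^{O(1)}$ iterations. The ResNet needs $p^{\Omega(p)}$ iterations at branch scale $c_{res}/H$, and $e^{\Omega(p)}$ iterations at branch scale $1/\sqrt H$.

## 8 Conclusion

Gradient descent trains plain deep convolutional networks in polynomial time on every separated dataset, and it does not do so for depth-scaled convolutional ResNets. The small branches that keep a ResNet stable also stop information from crossing the image. When the labels have no local signal, stable training cannot enlarge the branches fast enough.

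Several questions remain.

1. Our lower bounds concern stable full-batch gradient descent. They do not cover minibatch noise, unstable steps or adaptive methods.
2. Our networks have stride one and no normalization. Practical ResNets downsample, which shortens the paths between pixels. How much downsampling restores a polynomial guarantee?
3. Can labels with signal at every range lead a narrow ResNet to enlarge its receptive field in polynomial time?
4. We have not optimized the exponents in Theorem 7.1, and Condition 3.2 excludes ReLU and softplus.

# Appendix

We use one convention repeatedly. To show that a run stays in a closed ball, we suppose that it leaves, and shorten the first offending step so that it ends on the boundary. A shortened stable step is still stable. If the step sizes are below the threshold of Lemma E.1 for that ball, then every step of the shortened run is stable automatically.

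## A Proofs for Section 5

Put $\alpha_1=\sqrt{c_\sigma}$ and $\alpha_h=\alpha$ for $h\ge2$. Define
$$b_h=\sqrt3\,c_0\alpha_h\|W^{(h)}\|_2/\sqrt m,\qquad v=\sum_{h\ge2}b_h .$$
The Jacobian of $x^{(h)}$ with respect to $x^{(j)}$ has norm at most $e^v$ for $1\le j\le h$. When $\alpha\le1/H$, the forward recursion also gives
$$\|x^{(h)}\|\le e^v(b_1+C\sqrt p).\tag{A.1}$$

**Lemma A.1.** For every $\theta$, every $r$ and every $\beta\ge1$, there is an $r$-local $F$ such that for all images,
$$|f(\theta,x)-F(x)|\le\sqrt p\,\|a\|\,b_1\,\beta^{-r}e^{\beta v}.$$
If $H\le r$, then $f$ itself is $r$-local.

*Proof.* Fix $l$, and obtain $\bar x$ from $x$ by zeroing all pixels at distance more than $r$ from $l$. Put
$$\omega_h=\max_{l'}\beta^{-|l'-l|}\|x^{(h)}_{l'}-\bar x^{(h)}_{l'}\|.$$
Then $\omega_0\le\beta^{-r-1}$. The two patches at $l'$ in layer $h$ differ by at most $\sqrt3\beta^{|l'-l|+1}\omega_h$. Hence $\omega_1\le\beta b_1\omega_0$, and $\omega_h\le(1+\beta b_h)\omega_{h-1}$ for $h\ge2$. It follows that
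$$\|x_l^{(H)}-\bar x_l^{(H)}\|\le b_1\beta^{-r}e^{\beta v}.$$
The left side is zero if $H\le r$. Take $F_l(x)=\langle a_l,\bar x_l^{(H)}\rangle$ and sum over $l$. ∎

Let $\mathcal E$ be the event that
$$\|a(0)\|\le2\sqrt{mp},\qquad \|W^{(1)}(0)\|_2\le\sqrt m+\sqrt{3d}+\sqrt{mp},$$
$$\Big(\sum_{h\ge2}\|W^{(h)}(0)\|_2^2\Big)^{1/2}\le3\sqrt{mH}+\sqrt{mp}.$$
Each left side is a $1$-Lipschitz function of Gaussian variables. The operator norm of an $m\times m'$ standard Gaussian matrix has mean at most $\sqrt m+\sqrt{m'}$ and variance at most one. Gaussian concentration therefore gives $\Pr(\mathcal E)\ge1-3e^{-mp/2}$.

Suppose that $\mathcal E$ holds, $\alpha=c_{res}/H$, $H\ge p/4$ and $\|\theta-\theta(0)\|\le\rho\sqrt m$. The triangle and Cauchy–Schwarz inequalities give
$$\|a\|\le C\sqrt m(\sqrt p+\rho),\qquad b_1\le C(\sqrt p+\rho),\qquad v\le C(1+\rho/\sqrt H).\tag{A.2}$$
By Lemma A.1 with $\beta=r^{1/3}$, the uniform distance from $f$ to an $r$-local function is at most
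$$C\sqrt{mp}\,(\sqrt p+\rho)^2\,r^{-r/3}\exp\!\big(Cr^{1/3}(1+\rho/\sqrt H)\big).\tag{A.3}$$

*Proof of Theorem 5.1.* Take $\rho=\sqrt{Hr}$. Then (A.3) is at most $C\,mpH\,r^{1-r/3}e^{Cr^{5/6}}$. This is at most $r^{-r/8}$ for large $r$. ∎

## B Proofs for Section 6

The following lemma uses only that the predictions are linear in $a$.

**Lemma B.1 (Distance Traveled).** Let $\theta(0),\dots,\theta(K)$ be a stable run with $t_K\le T$. Suppose that $|\langle y,u\rangle_n|\le\varepsilon$ at each iterate, and put $e_k=L(\theta(k))-\frac12\|y\|_n^2+\varepsilon$. Then
$$\sum_{k<K}\eta_ke_k\le\tfrac12\|a(0)\|^2+3\varepsilon T.\tag{B.1}$$
Moreover, for every $\tau>0$,
$$\|\theta(K)-\theta(0)\|^2\le2\Big(\tau e_0+\sum_{k<K}\eta_ke_k\Big)\log\Big(1+\frac T\tau\Big).\tag{B.2}$$

*Proof.* At the $k$-th iterate, $e_k=\frac12\|u\|_n^2-\langle y,u\rangle_n+\varepsilon\ge0$. Write $G_k=\|\nabla L(\theta(k))\|$. Stability gives
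$$\eta_kG_k^2\le2(e_k-e_{k+1})\le2e_k .$$
Linearity in $a$ gives
$$\langle a,\nabla_aL\rangle=\langle u-y,u\rangle_n=2e_k+\langle y,u\rangle_n-2\varepsilon\ge2e_k-3\varepsilon .$$
Therefore
$$\|a(k+1)\|^2\le\|a(k)\|^2-2\eta_k(2e_k-3\varepsilon)+\eta_k^2G_k^2\le\|a(k)\|^2-2\eta_ke_k+6\varepsilon\eta_k .$$
Summing over $k$ proves (B.1).

By Cauchy–Schwarz,
$$\Big(\sum_{k<K}\eta_kG_k\Big)^2\le\Big(\sum_{k<K}(\tau+t_{k+1})\eta_kG_k^2\Big)\Big(\sum_{k<K}\frac{\eta_k}{\tau+t_{k+1}}\Big).$$
The second factor is at most $\log(1+T/\tau)$. The first is at most
$$2\sum_{k<K}(\tau+t_{k+1})(e_k-e_{k+1})=2\Big(\tau e_0-(\tau+t_K)e_K+\sum_{k<K}\eta_ke_k\Big).$$
Since $e_K\ge0$, this proves (B.2). ∎

*Proof of Theorem 6.1.* Work on $\mathcal E$. Let $\mathcal B$ be the ball of radius $\rho\sqrt m$ around $\theta(0)$, where $\rho=7\sqrt{p\log T}$. Since $H\ge p/4$, we have $\rho/\sqrt H\le C\sqrt{r\log r}$. The bound (A.3) is then at most
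$$C(mp)^{3/2}(r\log r)\,r^{-r/3}\exp\!\big(Cr^{5/6}\sqrt{\log r}\big).$$
We have $(mp)^{3/2}\le r^{3r/32}$ and $\frac13-\frac3{32}>\frac18$. So this quantity is at most $\varepsilon:=1/T$ for large $r$. The labels are $r$-nonlocal and bounded by one, so on all of $\mathcal B$,
$$|\langle y,u\rangle_n|\le\varepsilon\qquad\text{and hence}\qquad L\ge\tfrac12\|y\|_n^2-\varepsilon .$$

It remains to show that the run stays in $\mathcal B$ until time $T$. Otherwise a shortened run reaches the boundary at a time $t_K\le T$. By (A.1) and (A.2) at initialization, $e_0\le Cmp^2\le mpT$. Lemma B.1 with $\tau=1/T$ gives
$$\|\theta(K)-\theta(0)\|^2\le2(mp+2mp+3)\log(1+T^2)\le36\,mp\log T .$$
The squared radius of $\mathcal B$ is $49\,mp\log T$, a contradiction.

Finally, suppose $H\ge p^2/\log p$. Since $\log T\le p\log p$, (A.2) gives $v\le C\log p$ on $\mathcal B$. Lemma E.1 then applies on $\mathcal B$ with $Q=(mpH)^C$, which proves the last claim. ∎

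*Proof of Corollary 6.2.* For part 1, take $r=\lfloor p/2\rfloor-1$. If $H\ge p/4$, apply Theorem 6.1. Otherwise $H\le r$, the network is exactly $r$-local, and $L\ge\frac12$ everywhere.

For part 2, take $r=\lfloor\frac14\log_2n\rfloor-1$. This is at most $p$ because $n\le2^p$. On binary images, the $r$-local functions form a space of dimension at most $p2^{2r+1}\le n/2$. Let $y$ be a vertex of the polytope of vectors in $[-1,1]^n$ orthogonal to this space. At least $n/2$ coordinates of a vertex equal $\pm1$, so $\frac12\|y\|_n^2\ge\frac14$. Apply Theorem 6.1, noting that $r^{r/8}\ge n^{c\log\log n}$. ∎

*Proof of Theorem 6.3.* Index the images by $(s,t)\in\{1,2\}^2$ according to their two ends, and write $z_{st}$ for their last hidden layers. Apply Lemma D.2 on the ball $\mathcal B$ of radius $R=(pH/\delta)^{C_1}$, where $C_1$ is fixed below. Use the pixel weights $\Gamma_l=2^{p-l}$ and $\Gamma_l=2^{l-1}$.

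*Locality.* If two images differ only at pixel $p$, their first layers differ only at pixels $p-1$ and $p$. By Lemma D.2, the restriction of $z_{s1}-z_{s2}$ to the pixels $l\le p/2$ has norm at most $(pH)^C2^{-p/2}$. The same bound holds for $z_{1t}-z_{2t}$ on the pixels $l>p/2$. Thus on $\mathcal B$,
$$|\langle y,u\rangle_n|=\tfrac14|\langle a,z_{11}-z_{12}-z_{21}+z_{22}\rangle|\le m^42^{-p/2}\le\varepsilon:=e^{-cp},$$
provided $c$ is small enough. Put $T=1/\varepsilon$. It suffices to keep the run in $\mathcal B$ until time $T$.

*A gradient bound.* We use the facts in Section D.1. At pixel $1$, the images $(1,1)$ and $(2,1)$ have orthogonal patches. Since $\sigma$ is odd, their first-layer Gram matrix at this pixel has mean equal to a positive constant times $I$. In each later layer, its conditional mean dominates its previous value. The sampling errors total at most $2Hm^{-1/4}$ in operator norm. By Lemma D.2(a), the Gram matrix of the first pixels of $z_{11}$ and $z_{21}$ is therefore bounded below by a positive constant throughout $\mathcal B$.

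The first pixel of $\nabla_aL$ is $\frac14\sum_{s,t}(u_{st}-y_{st})z_{st,1}$. Replacing $z_{s2,1}$ by $z_{s1,1}$ changes it by at most $m^42^{-p/2}\le\varepsilon$. Since $y_{s1}+y_{s2}=0$, we obtain
$$|u_{s1}+u_{s2}|\le C(\|\nabla L\|+\varepsilon),\qquad s=1,2.$$
The last pixel gives the same bound for $|u_{1t}+u_{2t}|$. These row and column sums, together with $\langle y,u\rangle_n$, determine $u\in\mathbb R^4$. Hence $\|u\|_n\le C(\|\nabla L\|+\varepsilon)$, and so $e_k\le C\|\nabla L(\theta(k))\|^2+C\varepsilon$.

*Distance traveled.* Along a stable run in $\mathcal B$ of duration at most $T$, the last bound gives $\sum_k\eta_ke_k\le C(e_0+1)$. By (B.2) with $\tau=1$,
$$\|\theta(K)-\theta(0)\|^2\le Cp(e_0+1).$$
Lemma D.2 gives $e_0\le(pH)^C/\delta$, with $C$ independent of $R$. For large $C_1$, the right side is less than $R^2$, so the run cannot reach the boundary. The claim about small steps follows from Lemmas D.2(b) and E.1. ∎

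Proposition 6.4 is proved at the end of the next section.

## C Proofs for Section 7

Let $Z(\theta)\in\mathbb R^{n\times mp}$ have rows $x_i^{(H)}$.

*Proof of Theorem 7.1.* By Lemma D.1, $ZZ^\top/n\succeq4\lambda I$ at initialization, where $\lambda=N^{-C}$. Let $\bar L=(pH)^C/\delta$ be the bound on the initial loss in Lemma D.2. Apply that lemma with $R=3\sqrt{\bar L/\lambda}$. This radius is polynomial in $N$ and does not depend on $m$.

On the ball of radius $R$,
$$\|Z(\theta)-Z(\theta(0))\|_2/\sqrt n\le m^{-1/4}\le\sqrt\lambda .$$
Hence $ZZ^\top/n\succeq\lambda I$ on the ball, and
$$\|\nabla L\|^2\ge\|\nabla_aL\|^2=\|Z^\top(u-y)/n\|^2\ge2\lambda L .$$

By Lemma E.1, steps of size at most $m^{-C}$ inside the ball are stable. Write $L_k=L(\theta(k))$. Each such step satisfies $L_{k+1}\le(1-\eta_k\lambda)L_k$. If $L_k>0$, it also satisfies
$$\sqrt{L_k}-\sqrt{L_{k+1}}\ge\frac{\eta_k\|\nabla L(\theta(k))\|^2}{4\sqrt{L_k}}\ge\sqrt{\lambda/8}\;\|\theta(k+1)-\theta(k)\| .$$
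The path length is therefore at most $\sqrt{8\bar L/\lambda}<R$. The run never reaches the boundary, and the rate holds for all $k$. ∎

*Proof of Proposition 6.4.* For part 1, we use a consequence of Lemma E.3. If $z_1,\dots,z_j$ are pairwise linearly independent patches, the vectors $(\sigma(w^\top z_i))_{i\le j}$ do not lie in one affine hyperplane as $w$ varies. We can therefore choose $j$ rows of the next weight matrix, one at a time, so that the $j$ output pixels are linearly independent. This holds whatever the skip connection adds.

Assign two rows in each layer to each of the six pairs of images. Each pair is independent at one end of the input. Use its rows to move this independence one pixel per layer to the middle, and then to keep it there. In the last layer, use four rows to make all four middle pixels linearly independent. Some $a$ then fits the labels.

For part 2, we may assume that $\|W^{(h)}(0)\|_2\le3\sqrt m$ for all $h$, $\|a(0)\|\le2\sqrt{mp}$ and $L(\theta(0))\le C/\delta$. Consider a ball of radius $R\le\sqrt m$. Since $\sigma(0)=0$ and $\alpha\le1/H$, all hidden states and layer-to-layer Jacobians on this ball have norm at most $C$. The hidden states move by at most $CR/\sqrt m$.

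Define $\mu^{(h)}$ as in the proof of Lemma D.1. Section D.1 gives
$$\mu^{(h+1)}\ge c\alpha^2P\mu^{(h)}-6m^{-1/4}.$$
Every entry of $P^{p-1}$ is at least $3^{-(p-1)}$. So for every pair of images, every entry of $\mu^{(H-1)}$ is at least $\Delta p^{-Cp}$. Lemma E.3 and Section D.1, applied to the last layer, give $ZZ^\top/n\succeq N^{-C}I$ at initialization. The proof of Theorem 7.1 now applies, with the bounds of the preceding paragraph in place of Lemma D.2. ∎

## D Analysis of Random Initialization

Throughout this section, Condition 3.1 holds, $\sigma(0)=0$ and $0\le\sigma'\le1$.

### D.1 One Layer

Condition on the first $h$ layers, and suppose that all patches in layer $h$ have norm at most $S$, where $S\ge1$. Each inner product $\langle x^{(h+1)}_{i,l},x^{(h+1)}_{i',l}\rangle$ is a sum of $m$ independent terms, with total variance at most $CS^4/m$. Put $\xi=m^{-1/4}$. By Chebyshev's inequality, with probability at least $1-Cn^2pHS^4/\sqrt m$, all these inner products are within $\xi$ of their conditional means, in every layer whose input patches obey the bound $S$.

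Let $G$ be the Gram matrix of the patches of some of the images at pixel $l$, and let $g\sim N(0,G)$. The conditional mean of the Gram matrix of the output pixels is as follows.

- In the plain network, it equals $\frac13\mathbb E\,\sigma(g)\sigma(g)^\top$.
- In the first ResNet layer, it equals $c_\sigma\mathbb E\,\sigma(g)\sigma(g)^\top$.
- In a later ResNet layer, it dominates $\alpha^2\operatorname{Cov}(\sigma(g))$. If $\sigma$ is odd, it also dominates the Gram matrix of the input pixels, because the branch has mean zero.

Let $\Lambda=\operatorname{diag}(\mathbb E\sigma'(g_i))$. By Gaussian integration by parts, $\sigma(g)-\Lambda g$ is uncorrelated with $g$. Hence $\operatorname{Cov}(\sigma(g))\succeq\Lambda G\Lambda$. Under Condition 3.2, if all $G_{ii}\le s^2$, Jensen's inequality gives $\Lambda\succeq e^{-c_0s}I$. Therefore
$$\mathbb E\,\sigma(g)\sigma(g)^\top\succeq\operatorname{Cov}(\sigma(g))\succeq e^{-2c_0s}\lambda_{\min}(G)\,I.\tag{D.1}$$

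### D.2 The Gram Matrix of the Plain Network

Let $P$ be the $p\times p$ matrix with $P_{ll'}=\frac13$ if $|l-l'|\le1$, and $P_{ll'}=0$ otherwise. Put $l_*=\lceil p/2\rceil$.

**Lemma D.1 (Least Eigenvalue).** In the setting of Theorem 7.1, with probability at least $1-\delta/4$, we have $ZZ^\top/n\succeq(np/\Delta)^{-C}I$ at initialization.

*Proof.* Work on the event of Section D.1 with $S=1$.

*Norms.* Let $s_h$ be the largest norm of a patch in layer $h$, so $s_0\le1$. Put $\psi(s)=\mathbb E\sigma(sX)^2$ with $X\sim N(0,1)$. This function is increasing. The derivative $\sigma'$ attains its maximum $1$ at zero, and at least one of $\sigma''(0\pm)$ is nonzero. So $|\sigma(t)|\le|t|-ct^2$ on an interval to one side of zero. Also $|\sigma(t)|\le|t|$ everywhere. It follows that $\psi(s)\le s^2-c_1s^3$ for $s\le1$, for some $c_1\in(0,1)$.

We have $s_{h+1}^2\le\psi(s_h)+3\xi$. Put $A=4/c_1$ and $\bar s_h=A/(h+A)$. Convexity gives $\bar s_{h+1}^2\ge\bar s_h^2-\frac{c_1}2\bar s_h^3$. Our width ensures that $3\xi\le\frac{c_1}2\bar s_H^3$. By induction $s_h\le\bar s_h\le1$, and so $\sum_{h<H}s_h\le C\log p$.

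*Separation.* Fix $i\ne i'$. Let $\mu_l^{(h)}\ge0$ be the least eigenvalue of the Gram matrix of the two patches at pixel $l$ in layer $h$. The Gram matrix of patches is the sum of the Gram matrices of their pixels. By (D.1), entrywise,
$$\mu^{(h+1)}\ge e^{-2c_0s_h}P\mu^{(h)}-6\xi .$$
Some entry of $\mu^{(0)}$ is at least $\Delta$. Iterating and using Lemma E.2 gives
$$\mu^{(H-1)}_{l_*}\ge p^{-C}\Delta-6H\xi\ge\tfrac12p^{-C}\Delta=:\vartheta .$$
This holds for all pairs at the same pixel $l_*$.

*The last layer.* The matrix $ZZ^\top$ dominates the Gram matrix of the pixels $x^{(H)}_{i,l_*}$. By Lemma E.3, the least eigenvalue of the latter is at least $c(\vartheta/n)^C-n\xi$. For our width, the second term is at most half the first. ∎

### D.3 Perturbations

Call $\Gamma\in(0,\infty)^p$ *admissible* if neighboring entries differ by a factor of at most two. For the plain network, we allow only $\Gamma\equiv1$. Write $\|z\|_\Gamma^2=\sum_l\Gamma_l^2\|z_l\|^2$.

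**Lemma D.2 (Stability of the Features).** Consider the plain network, or the ResNet with odd $\sigma$ and $\alpha\le H^{-1/2}$. Fix at most two admissible weights and $R\ge1$. Let $m\ge(npHR/\delta)^C$. With probability at least $1-\delta/2$, we have $L(\theta(0))\le(pH)^C/\delta$, and the following hold throughout the ball $\|\theta-\theta(0)\|\le R$.

- **(a)** $\|x_i^{(h)}\|\le(pH)^C$ and $\|x_i^{(h)}-x_i^{(h)}(0)\|\le m^{-1/4}$.
- **(b)** The hypotheses of Lemma E.1 hold with $Q=m$.
- **(c)** For the chosen weights, $\|x_i^{(H)}-x_{i'}^{(H)}\|_\Gamma\le(pH)^C\|x_i^{(1)}-x_{i'}^{(1)}\|_\Gamma$.

*Proof.* We may assume $\|W^{(h)}(0)\|_2\le3\sqrt m$ for all $h$ and $\|a(0)\|\le2\sqrt{mp}$. For $h\ge2$, write both architectures as
$$x^{(h)}=\kappa x^{(h-1)}+\alpha\,\sigma(g^{(h)})/\sqrt m,$$
where $\kappa=1$ for the ResNet and $(\kappa,\alpha)=(0,1/\sqrt3)$ for the plain network.

Add the zero image to the list of images, and add $\Gamma\equiv1$ to the list of weights. Fix a pair $(i,i')$, possibly with $i=i'$, and fix a weight. In Steps 1–3, vector and operator norms refer to $\|\cdot\|_\Gamma$. Matrix entries refer to the coordinate basis normalized in that norm.

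Let $\mathcal W_hz=W^{(h)}(0)\phi(z)/\sqrt m$. This operator has norm at most $C$. Let $D_h$ be the diagonal operator of the initial secant slopes,
$$D_h=\operatorname{diag}\int_0^1\sigma'\big(s\,g_i^{(h)}(0)+(1-s)\,g_{i'}^{(h)}(0)\big)\,ds .$$
For $h>j\ge1$, define
$$A_h=\kappa I+\alpha D_h\mathcal W_h,\qquad U_{h,j}=A_h\cdots A_{j+1},\qquad V_{h,j}=\mathcal W_hU_{h-1,j},$$
with $U_{j,j}=I$. At initialization, $x_i^{(h)}-x_{i'}^{(h)}=U_{h,1}(x_i^{(1)}-x_{i'}^{(1)})$.

*Step 1: products at initialization.* Let $z$ be a unit vector determined by the layers before $h$. We claim that
$$\Pr\big(\|A_hz\|^2>1+C/H\big)\le Ce^{-cm/H^2}.\tag{D.2}$$
The quantity $\|\mathcal W_hz\|^2$ is an average of $m$ independent sub-exponential variables. Its mean is at most $12$, and at most $3$ when $\Gamma\equiv1$. For the plain network, Bernstein's inequality proves (D.2).

For the ResNet,
$$\|A_hz\|^2\le1+2\alpha\langle z,D_h\mathcal W_hz\rangle+\|\mathcal W_hz\|^2/H.$$
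The inner product is a sum of independent terms, one for each row $w_\nu$ of $W^{(h)}(0)$. Since $\sigma$ is odd, the slopes are even functions of $w_\nu$, so each term is symmetric. The $\nu$-th term has sub-Gaussian norm at most $C\|z_{\nu,:}\|_\Gamma/\sqrt m$. The sum thus has sub-Gaussian norm at most $C/\sqrt m$, and (D.2) follows.

Iterating (D.2), a fixed unit vector $z$ satisfies $\|U_{h,j}z\|\le C$ except with probability $CHe^{-cm/H^2}$. Split the $mp$ coordinates into at most $CpH^2$ blocks of size at most $c'm/H^2$. The unit sphere of each block has a $\frac12$-net with at most $5^{c'm/H^2}$ points. For small $c'$, a union bound shows that $U_{h,j}$ has norm at most $C$ on each block. Hence
$$\|U_{h,j}\|_2,\ \|V_{h,j}\|_2\le M:=CH\sqrt p .$$
Given the layers before $h$, each entry of $V_{h,j}$ is a centered Gaussian. Its variance is at most $C/m$ when the corresponding column of $U_{h-1,j}$ has norm at most $C$. So we may also assume that all entries of all $V_{h,j}$ are at most $m^{-1/4}$ in absolute value.

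For our width, the events so far hold for all pairs and weights with probability at least $1-\delta/4$. Pairing an image with the zero image gives $\|x_i^{(h)}(0)\|\le CM$. Markov's inequality over $a(0)$ then gives the bound on $L(\theta(0))$ with probability at least $1-\delta/4$. The rest of the proof is deterministic.

*Step 2: changing the slopes.* Replace each $D_h$ by $D_h+E_h$, where $E_h$ is any diagonal matrix with entries in $[-1,1]$ and Frobenius norm at most $m^{1/32}$. Mark the new products with tildes.

At most $m^{1/8}$ entries of $E_h$ exceed $m^{-1/32}$ in absolute value. A submatrix of $V_{h,j}$ with at most that many rows and columns has norm at most $m^{-1/8}$. Separating these entries from the others gives
$$\big\||E_h|^{1/2}V_{h,j}|E_j|^{1/2}\big\|_2\le m^{-1/8}+2Mm^{-1/64}\le\frac1{2H}.$$
Telescoping gives
$$\tilde U_{h,j}=U_{h,j}+\alpha\sum_{j<q\le h}U_{h,q}E_q\tilde V_{q,j},\qquad \tilde V_{h,j}=V_{h,j}+\alpha\sum_{j<q<h}V_{h,q}E_q\tilde V_{q,j}.$$
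The second identity and induction on $h$ show that $\||E_h|^{1/2}\tilde V_{h,j}\|_2\le2M$. The first identity then gives $\|\tilde U_{h,j}\|_2\le3HM^2$.

*Step 3: changing the weights.* Now also replace $W^{(h)}(0)$ by $W^{(h)}$. Each factor changes by at most $CR/\sqrt m\le1/(6H^2M^2)$ in operator norm. Telescoping once more shows that all products have norm at most $M':=6HM^2$.

*Step 4: the actual slopes.* Take $i=i'$ and $\Gamma\equiv1$, and put $d_h=x_i^{(h)}-x_i^{(h)}(0)$. Then $\|d_1\|\le CR/\sqrt m$. For $h\ge2$,
$$d_h=(\kappa I+\alpha\tilde D_h\mathcal W_h)\,d_{h-1}+\frac\alpha{\sqrt m}\tilde D_h\big(W^{(h)}-W^{(h)}(0)\big)\phi(x_i^{(h-1)}),$$
where $\tilde D_h$ holds the secant slopes between $g_i^{(h)}$ and $g_i^{(h)}(0)$.

We prove by induction that $\|d_h\|\le B/\sqrt m$, where $B=C_2HM'MR$ for a large constant $C_2$. Suppose this holds before layer $h$. Then $\|x_i^{(j)}\|\le CM$ for $j<h$, and $\|g_i^{(j)}-g_i^{(j)}(0)\|\le CB$ for $j\le h$. Since $\sigma'$ is Lipschitz, the Frobenius norm of $\tilde D_j-D_j$ is at most $CB\le m^{1/32}$ for $j\le h$. Step 2 therefore applies. Each source term in the recursion has norm at most $CMR/\sqrt m$, and summing the propagated terms completes the induction. This proves (a).

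For any pair $(i,i')$, the secant slopes at $\theta$ now differ from their initial values by at most $CB\le m^{1/32}$ in Frobenius norm. Step 3 gives (c). With $i=i'$, it bounds the layer-to-layer Jacobians by $M'$. The other bounds in (b) follow from (a) and the initial bounds on the parameters. ∎

## E Useful Technical Lemmas

**Lemma E.1 (Small Steps Are Stable).** Assume Condition 3.1, and $\alpha\le1$ for the ResNet. Suppose that on a convex set of parameters, $\|a\|$, all $\|W^{(h)}\|_2$, all $\|x_i^{(h)}\|$ and all $\|\partial x_i^{(h)}/\partial x_i^{(j)}\|_2$ with $1\le j\le h$ are at most $Q\ge1$. Then every step inside this set of size at most $cH^{-3}Q^{-10}$ is stable.

*Proof.* Differentiate along a unit-speed segment. The first derivatives are Lipschitz, so the second derivatives exist almost everywhere.

The derivative $\dot x^{(h)}$ solves the linearized forward recursion with sources of norm at most $CQ$. Thus $\|\dot x^{(h)}\|\le CHQ^2$ and $\|\dot g^{(h)}\|\le CHQ^3$. The second derivative solves the same recursion with sources of norm at most $C(\|\dot x^{(h-1)}\|+\|\dot g^{(h)}\|^2)$. Thus $\|\ddot x^{(h)}\|\le CH^3Q^7$.

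It follows that $|u_i-y_i|\le2Q^2$, $|\dot u_i|\le CHQ^3$ and $|\ddot u_i|\le CH^3Q^8$. Hence $|\ddot L|\le CH^3Q^{10}$, and Taylor's formula gives the claim. ∎

**Lemma E.2 (Random Walk).** If $p^2/\log p\le H\le p^2$, then $(P^{H-1})_{l,l_*}\ge p^{-C}$ for every $l$.

*Proof.* For bounded $p$ this is immediate, since $H\ge p$. Let $p$ be large, and put $t=\lfloor p^2/(8\log p)\rfloor$. Let $q(j)$ be the probability that $t$ independent uniform steps in $\{-1,0,1\}$ sum to $j$. The local limit theorem (Lawler and Limic, 2010, Section 2.3) states that for $|j|\le ct$,
$$q(j)=(4\pi t/3)^{-1/2}\exp\Big(-\frac{3j^2}{4t}+O\big(t^{-1/2}+|j|^3/t^2\big)\Big).$$
The error term is $o(1)$ uniformly for $|j|\le2p$.

The entry $(P^t)_{l,l_*}$ is the probability of going from $l$ to $l_*$ without leaving $\{1,\dots,p\}$. Suppose $l\le l_*$; the other case is its mirror image. Put $j=l_*-l\le p/2$. Every step sequence with sum $j\ge0$ has a cyclic shift whose partial sums are all nonnegative. So the paths from $l$ to $l_*$ that never go below $l$ have probability at least $q(j)/t$.

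By reflection, the paths from $l$ to $l_*$ that touch $p+1$ have probability $q(j')$ for some $j'\in[p,2p]$. The estimate above gives $q(j')/q(j)\le2p^{-9/2}\le1/(2t)$. Hence
$$(P^t)_{l,l_*}\ge q(j)/(2t)\ge p^{-C}.$$

The top eigenvalue of $P$ is $\frac13(1+2\cos\frac\pi{p+1})$, with unit eigenvector $\big(\sqrt{2/(p+1)}\sin\frac{\pi l}{p+1}\big)_l$. So $(P^{s})_{l_*,l_*}\ge c/p$ for every even $s\le p^2$. For odd $s$, one stationary step costs a factor of $3$. Take $s=H-1-t$ and multiply the two bounds. ∎

**Lemma E.3 (From Pairs to the Full Matrix).** Assume Condition 3.2. Let $z_1,\dots,z_n$ have norms at most $S$, and suppose that the Gram matrix of every pair has least eigenvalue at least $\vartheta\in(0,1]$. For $w\sim N(0,I)$, the covariance matrix of $(\sigma(w^\top z_i))_{i\le n}$ has least eigenvalue at least $c\,\vartheta^8/n^7$. Here the constants may also depend on $S$.

*Proof.* Put
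$$Y_j=\sigma(w^\top z_j)-\mathbb E\sigma(w^\top z_j),\qquad \chi_j=\exp\big(-\mathrm i\,\omega\,w^\top z_j/\|z_j\|\big),\qquad B_{jk}=\mathbb E\chi_jY_k,$$
where $\omega=C_3n/\vartheta$ and $C_3$ is a large constant.

For $j\ne k$, the component of $z_j/\|z_j\|$ orthogonal to $z_k$ has squared norm at least $\vartheta/S^2$. Integrating out the corresponding Gaussian coordinate gives
$$|B_{jk}|\le S\exp\big(-\omega^2\vartheta/(2S^2)\big).$$

For the diagonal, let $s=\|z_j\|$, so that $s^2\ge\vartheta$. Let $X\sim N(0,1)$, with density $\gamma$. Then $B_{jj}$ is the Fourier transform at $\omega$ of
$$F(t)=\big(\sigma(st)-\mathbb E\sigma(sX)\big)\gamma(t).$$
This function is continuously differentiable. On each half-line, its derivatives up to order four are bounded and integrable, uniformly for $s\le S$. Its second derivative jumps at zero by $s^2\gamma(0)(\sigma''(0+)-\sigma''(0-))$. Integrating by parts four times gives
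$$|B_{jj}|\ge\frac{cs^2}{\omega^3}-\frac C{\omega^4}\ge\frac{c'\vartheta}{\omega^3}.$$

For large $C_3$, the off-diagonal part of $B$ has operator norm at most half this value. So every real vector $b$ satisfies $\|Bb\|\ge c\,\vartheta\,\omega^{-3}\|b\|$. On the other hand $|\chi_j|=1$, so
$$\|Bb\|^2\le n\operatorname{Var}\Big(\sum_kb_kY_k\Big).$$
The least eigenvalue of the covariance matrix is therefore at least $c\,\vartheta^2/(n\omega^6)$, which is the claimed bound. ∎
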